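# Brownian Gaussian Unitary Ensemble at fixed realization: allowed histories, rigid revivals and Page curves

Claude

*Autonomous unpublished manuscript*

## Abstract

We fix one realization of the Brownian Gaussian Unitary Ensemble (BGUE) on a subsystem of dimension $m$ and a bath of dimension $n$. We ask which trajectories of the reduced state can occur when the initial state may depend on the realization. For a fixed time window and $m/n\to0$, we determine the answer exactly. With high probability and up to a vanishing trace-norm error, the trajectories fill a deterministic convex set defined by explicit inequalities, and pure initial states reach all of it. For a qubit with an infinite bath, the time integral of the squared Bloch vector is at most $8$, and this constant is optimal. If that qubit is pure at two times, those two states determine its entire trajectory, which we give in closed form. Finally, for pure states, a fixed window and any bipartition with both sides large, we find all limiting histories of the purity and of the normalized entanglement entropy.

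## 1 Introduction

**Motivation.** Tang [1] computed the averaged non-equilibrium dynamics of BGUE; see also [2]. Two-point functions decay as $e^{-t}$, and the second Rényi entropy of a product state grows as $2t$ in large dimension. These results describe initial states chosen independently of the Hamiltonian.

An experimenter who programs the noise, as in the shadow tomography protocol of [1], knows the realization and can adapt the initial state to it. Such states need not relax. For example, one can prepare a state that will be unentangled at any chosen later time. How far does this freedom go? Can a qubit be held out of equilibrium, or made pure three times? More generally, *which histories of a subsystem are possible at all?* In this paper we answer this question for any subsystem much smaller than its bath.

**Model Considered.** The Hilbert space is $\mathbb C^m\otimes\mathbb C^n$, with $N=mn$. The BGUE evolution solves

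$$
dU_t=i\,dH_t\,U_t-\tfrac12U_t\,dt,\qquad dH_{ij}\,dH_{kl}=N^{-1}\delta_{il}\delta_{jk}\,dt,\qquad U_0=1. \tag{1.1}
$$

On the subsystem we use $\tau=m^{-1}\operatorname{tr}$ and $\|A\|_1=\tau|A|$. A *density* is a matrix $\rho\ge0$ with $\tau(\rho)=1$, so equilibrium is $\rho=1$. The *history* of an initial state $W$ is

$$
\rho_t=m\operatorname{tr}_{\rm bath}(U_tWU_t^\dagger),\qquad 0\le t\le T.
$$

The distance between two histories is $\sup_t\|\rho_t-\rho'_t\|_1$.

Write $H^1$ for the absolutely continuous paths with square-integrable derivative. Let $\mathcal S$ be the set of $H^1$ paths of invertible densities. For $\sigma\in\mathcal S$, define the Hermitian matrix $P_t$ by

$$
\sigma P+P\sigma=\dot\sigma+\sigma-1. \tag{1.2}
$$

We call an $H^1$ path of densities $\rho$ **allowed** if

$$
\int_0^T\tau\big[(\dot\rho+\rho-1)P-(\rho+\sigma)P^2\big]\,dt\ \le\ \tau(\rho_0\sigma_0^{-1})\qquad\text{for every }\sigma\in\mathcal S. \tag{1.3}
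$$

Ordinary relaxation, $\dot\rho=1-\rho$, clearly passes this test.

**Summary of Results.** In sections 2 and 3, we show that (1.3) is the exact answer.

**Theorem 1.** *For every $T,\varepsilon>0$ there is $c>0$ such that, whenever $m\le cn$, the following hold with probability at least $1-e^{-cN}$.*

*(a) The history of every initial state, pure or mixed, is within $\varepsilon$ of an allowed path.*

*(b) Every allowed path is within $\varepsilon$ of the history of a pure initial state.*

This covers subsystems of dimension $N^x$ for every $x<1/2$. If $m/n$ tends to a positive constant, (a) fails on long windows (section 3.4).

In section 4, we apply the criterion to a qubit. Write $\rho_t=1+r_t\cdot\Sigma$, where $\Sigma$ is the vector of Pauli matrices.

**Theorem 2.** *Let $m=2$.*

*(a) Every allowed path satisfies*

$$
|r_0|^2+|r_T|^2+\int_0^T\big(|\dot r|^2+|r|^2\big)dt\le8. \tag{1.4}
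$$

*As $T\to\infty$, the largest allowed time average of $r^z$ is $(1+o(1))\sqrt{8/T}$. Hence $8$ is optimal even for $\int|r|^2$ alone.*

*(b) Let $a,b$ be unit vectors, $0\le t_1<t_2\le T$ and $D=t_2-t_1$. An allowed path with $r_{t_1}=a$ and $r_{t_2}=b$ exists if and only if $D\ge1-a\cdot b$. It is then unique. It equals $ae^{-(t_1-t)}$ before $t_1$ and $be^{-(t-t_2)}$ after $t_2$, and in between*

$$
r_t=\frac{a\sinh\omega(t_2-t)+b\sinh\omega(t-t_1)}{\sinh\omega D},\qquad \cosh\omega D-\frac{\sinh\omega D}{\omega}=a\cdot b. \tag{1.5}
$$

*Here $\omega\ge0$ is the unique root, and $\omega=0$ is read as a limit.*

In particular, no allowed qubit history is pure at three times.

In section 5, we study entanglement, now including equal bipartitions. Let $S_t$ and $S_t^{(2)}$ be the von Neumann and second Rényi entropies of the subsystem.

**Theorem 3.** *Fix $T$ and let $n\ge m\to\infty$. Let $\alpha_t$ denote either $e^{-S_t^{(2)}/4}$ or $(1-S_t/\log m)^{1/2}$. The set of curves $\alpha$ produced by pure initial states converges in probability, in Hausdorff distance for the uniform norm, to*

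$$
\mathcal B=\Big\{\alpha\in H^1:\ \alpha\ge0,\quad \alpha_0^2+\int_0^T(\dot\alpha+\alpha/2)^2dt\le1\Big\}. \tag{1.6}
$$

**Relation to Earlier Work.** Dymarsky [3] and Ermakov and Fine [4] constructed initial states of chaotic systems with a revival at a prescribed time. Goldstein, Hara and Tasaki [5] bounded the equilibration time of all initial states, for a typical non-equilibrium subspace. These works give examples or bounds, and do not determine the set of histories.

The large-$N$ limit of $U_t$ is due to Biane [6], and convergence of norms to Collins, Dahlqvist and Kemp [7]. The relative position of two projections under this flow has been studied in detail [8, 9]. The threshold in Theorem 2(b) belongs to that theory. Our contribution there is the uniqueness and the profile, which involve all intermediate times. Norms of free sums [10] and the output set of a Haar random channel [11] are also known. Our observables at different times are not free, and we treat all times together.

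Our method uses the link between rank-one spherical integrals and the $R$-transform [12], and the idea of averaging these integrals to study a spectral edge [13]. Uniformity in $m$ rests on [14, 15]. Section 5 uses a restricted-isometry argument of the kind found in [16].

## 2 Averaged dynamics: an action for the reduced state

In this section $m$ is fixed. We average over both the realization and a uniformly random initial state, and obtain a convex variational problem.

### 2.1 The action and its minimizers

For $\sigma>0$ and Hermitian $v$, set

$$
\|v\|_\sigma^2=4\max_{P=P^\dagger}\tau(vP-\sigma P^2). \tag{2.1}
$$

This is the quantum Fisher metric. It is jointly convex in $(\sigma,v)$, and the maximizer solves $\sigma P+P\sigma=v$. On $\mathcal S$ define

$$
I(\sigma)=-\tau\log\sigma_0+\frac14\int_0^T\|\dot\sigma+\sigma-1\|_\sigma^2\,dt=-\tau\log\sigma_0+\int_0^T\tau(\sigma P^2)\,dt, \tag{2.2}
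$$

and put $I=\infty$ elsewhere. For diagonal paths this is the Freidlin–Wentzell action of the Wright–Fisher diffusion.

The maximizer in (2.1) for $v=\sigma-1$ is $(1-\sigma^{-1})/2$. The cross term in (2.2) is therefore a total derivative, and

$$
\begin{aligned}
I(\sigma)&=-\tfrac12\tau(\log\sigma_0+\log\sigma_T)+\frac14\int_0^T\big[\|\dot\sigma\|_\sigma^2+\tau(\sigma^{-1})-1\big]dt\\
&=-\tau\log\sigma_T+\frac14\int_0^T\|\dot\sigma-\sigma+1\|_\sigma^2\,dt.
\end{aligned} \tag{2.3}
$$

Expanding (2.1) around its maximizer gives, for traceless $\eta\in H^1$,

$$
DI(\sigma)[\eta]=-\tau(\sigma_0^{-1}\eta_0)+\int_0^T\tau\big[(\dot\eta+\eta)P-\eta P^2\big]dt, \tag{2.4}
$$

$$
D^2I(\sigma)[\eta,\eta]=\tau\big[(\sigma_0^{-1}\eta_0)^2\big]+\frac12\int_0^T\|\dot\eta+\eta-\eta P-P\eta\|_\sigma^2\,dt. \tag{2.5}
$$

A *source* $F$ is a continuous linear functional on Hermitian $H^1$ paths. It is *atomic* if it is a finite sum $\langle F,\rho\rangle=\sum_j\tau(F_j\rho_{t_j})$ with Hermitian $F_j$. Atomic sources separate paths, so they are dense among all sources.

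**Lemma 1.** *The action $I$ is convex, and its sublevel sets are compact in the uniform topology. For every source $F$, the maximum*

$$
\Lambda(F)=\max_{\sigma\in\mathcal S}\big[\langle F,\sigma\rangle-I(\sigma)\big]
$$

*is attained at a unique path $\sigma_F$, characterized by $DI(\sigma_F)=F$ on traceless paths. The map $F\mapsto\sigma_F$ is real analytic and onto $\mathcal S$, and it is the gradient of $\Lambda$.*

*Proof.* Convexity follows from (2.1). The last form in (2.3), applied on $[0,t]$, gives $-\tau\log\sigma_t\le I(\sigma)$. Since $\sigma_t\le m$, the eigenvalues are bounded away from zero on each sublevel set. The first form in (2.3) gives $I\ge(4m)^{-1}\int\tau(\dot\sigma^2)$. The sublevel sets are thus closed, bounded and convex in $H^1$, hence weakly and uniformly compact. The same quadratic growth shows that the maximum is attained.

The solution $P$ of (1.2) depends analytically on $\sigma$, so $I$ is analytic on $\mathcal S$. Since $P\in L^2$, Gronwall's inequality shows that (2.5) is at least $c_\sigma\|\eta\|_{H^1}^2$ with $c_\sigma>0$. This gives uniqueness, and the analytic inverse function theorem gives analyticity. Stationarity then identifies the gradient of $\Lambda$. Any $\sigma\in\mathcal S$ equals $\sigma_F$ for the source (2.4). ∎

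Putting $\eta=\rho-\sigma$ in (2.4) and using (1.2), we find

$$
DI(\sigma)[\rho-\sigma]=1-\tau(\rho_0\sigma_0^{-1})+\int_0^T\tau\big[(\dot\rho+\rho-1)P-(\rho+\sigma)P^2\big]dt. \tag{2.6}
$$

Therefore (1.3) is equivalent to

$$
\langle F,\rho-\sigma_F\rangle\le1\qquad\text{for every source }F. \tag{2.7}
$$

### 2.2 Generating function

Let $\psi$ be a uniform unit vector independent of $U$, and let $\varrho$ be its history. For an $N\times N$ matrix $Y>0$, the direction of a complex Gaussian vector with covariance $Y^{-1}$ has density $\det Y\,\langle\psi|Y|\psi\rangle^{-N}$. In particular,

$$
\mathbb E_\psi\langle\psi|Y|\psi\rangle^{-N}=1/\det Y. \tag{2.8}
$$

**Lemma 2.** *For atomic $F$, we have $N^{-1}\log\mathbb E\,e^{N\langle F,\varrho\rangle}\to\Lambda(F)$ as $n\to\infty$.*

*Proof.* Let $\sigma=\sigma_F$. The trace of (1.2) gives $\tau(\sigma P)=0$. By (2.4), the traceless part of $P$ has a finite measure as its derivative. Hence $P$ has bounded variation. After integration by parts, the identity $\langle F,\rho-\sigma\rangle=DI(\sigma)[\rho-\sigma]$ extends to continuous paths. It therefore applies to $\rho=\varrho$, with an Itô integral in (2.6).

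By (1.1), $M=\int\tau[P(d\varrho+(\varrho-1)dt)]$ is a martingale with quadratic variation

$$
[M]=\frac2N\int_0^T\big[\tau(\varrho P^2)-\tau(\varrho P)^2\big]dt.
$$

Put $q=\tau(\varrho_0\sigma_0^{-1})$. Adding (2.2) and (2.6) gives the exact identity

$$
e^{N(\langle F,\varrho\rangle-\Lambda(F))}=\big(e^{-N\tau\log\sigma_0}q^{-N}\big)\;e^{NM-N^2[M]/2}\;e^{-N\Delta},
$$

where

$$
\Delta=q-1-\log q+\int_0^T\tau(\varrho P)^2dt\ \ge0.
$$

The first two factors define a new probability measure. Under it, $\psi$ is the direction of a Gaussian vector with covariance $\sigma_0\otimes1$, so $\varrho_0\to\sigma_0$. By Girsanov's theorem, $\varrho$ has noise of size $O(N^{-1/2})$ and drift

$$
1-\varrho+\varrho P+P\varrho-2\tau(\varrho P)\varrho.
$$

The path $\sigma$ solves the corresponding ordinary differential equation. Gronwall's inequality gives $\varrho\to\sigma$ uniformly in probability, so $\Delta\to0$ in probability. The new expectation of $e^{-N\Delta}$ thus lies between $e^{-o(N)}$ and $1$. ∎

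## 3 Fixed realization: the set of allowed histories

For an atomic source, define

$$
X_F=\sum_jU_{t_j}^\dagger(F_j\otimes1)U_{t_j}.
$$

The maximum of $\langle F,\rho\rangle$ over all initial states is $\lambda_{\max}(X_F)$. In this section, we compute its limit from $\Lambda$ and then recover the histories by convex duality.

### 3.1 Three standard facts

1. *Free limit* [6, 7]. There is a free unitary Brownian motion $u_t$, free from $M_m(\mathbb C)$, in a $C^*$-algebra with a faithful trace. For fixed $m$, normalized traces of polynomials in the $U_t$, their adjoints and $M_m(\mathbb C)\otimes1$ converge to their free values. For $t>0$, the spectral law of $u_t$ has a density, and its support is an arc or the whole circle. The spectrum of $U_t$ converges to this support. Moreover $\|u_t-u_s\|\le2|t-s|^{1/2}$.

2. *Concentration* [17]. Let $f$ be a function of consecutive increments $U_{t_j}U_{t_{j-1}}^\dagger$ that is $L$-Lipschitz in Hilbert–Schmidt norm. Since $U(N)$ has nonnegative Ricci curvature,
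$$
\mathbb P(|f-\mathbb Ef|>y)\le2e^{-Ny^2/(2TL^2)}. \tag{3.1}
$$

3. *Continuity.* For $\delta\le1$ and a universal constant $C$,
$$
\mathbb P\Big(\sup_{t\le\delta}\|U_t-1\|>C\sqrt\delta\Big)\le e^{-N}. \tag{3.2}
$$
Indeed, for unit vectors $x,y$, the real part of $e^{t/2}\langle x|U_t|y\rangle$ is a martingale with quadratic variation at most $e\delta/N$. Apply the exponential maximal inequality on a $1/4$-net of the sphere.

### 3.2 The spectral edge

Let $X_F^{\rm free}=\sum_ju_{t_j}^*F_ju_{t_j}$, and let $h(F)$ be the top of its spectrum.

**Lemma 3.** *For every atomic source,*

$$
h(F)=\inf_{\theta>0}K(\theta),\qquad K(\theta)=\frac1\theta+\langle F,\sigma_{\theta F}\rangle. \tag{3.3}
$$

*Proof.* Put $\ell(\theta)=\Lambda(\theta F)$, so that $K=1/\theta+\ell'$. Let $\mu$ be the spectral law of $X_F^{\rm free}$, and set $g(z)=\int(z-x)^{-1}d\mu(x)$.

For $z>\sum_j\|F_j\|$, equation (2.8) gives

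$$
\mathbb E\det(z-X_F)^{-1}=\mathbb E\,(z-\langle F,\varrho\rangle)^{-N}.
$$

By (3.1), normalized Lipschitz linear statistics of $X_F$ concentrate at speed $N^2$. This determines the exponential rate of the left side. On the right, Lemma 2 and the Gärtner–Ellis theorem give a large deviation principle for $\langle F,\varrho\rangle$, whose rate is the Legendre transform $\ell^*$. Varadhan's lemma yields

$$
\int\log(z-x)\,d\mu(x)=\min_y\big[\ell^*(y)+\log(z-y)\big].
$$

Let $y$ be a minimizer. Varying $z$ gives $g(z)=1/(z-y)$. Minimality gives $1/(z-y)\in\partial\ell^*(y)$, that is, $y=\ell'(g(z))$. Thus $K(g(z))=z$. By Lemma 1, this identity continues analytically to all $z>h(F)$. Hence $\inf K\le h(F)$.

For the reverse inequality, let $Z(\theta)=\mathbb E_\psi e^{N\theta\langle\psi|X_F|\psi\rangle}$. The weights of $\psi$ in an eigenbasis of $X_F$ are uniform on a simplex. For $\theta'>\theta$, shrink the simplex by the factor $\theta/\theta'$ towards the vertex of the top eigenvalue. This gives

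$$
Z(\theta')\ge(\theta/\theta')^{N}e^{N(\theta'-\theta)\lambda_{\max}(X_F)}Z(\theta).
$$

The event $\lambda_{\max}(X_F)<h(F)-\varepsilon$ shifts a linear statistic, so its probability is at most $e^{-cN^2}$. It is negligible because $Z=e^{O(N)}$. Averaging, we obtain

$$
\ell(\theta')-\ell(\theta)\ge(\theta'-\theta)h(F)-\log(\theta'/\theta).
$$

Letting $\theta'\downarrow\theta$ gives $K(\theta)\ge h(F)$. ∎

### 3.3 Histories in the free limit

A state $\varphi$ of the free algebra has a history, defined by $\tau(A\rho_t)=\varphi(u_t^*Au_t)$. These histories form a compact convex set $\mathcal K$, and $\max_{\rho\in\mathcal K}\langle F,\rho\rangle=h(F)$. We now show that $\mathcal K$ is the set of allowed paths.

By Hahn–Banach separation and (3.3), a path of densities lies in $\mathcal K$ exactly when (2.7) holds for all atomic $F$. So allowed paths lie in $\mathcal K$.

Conversely, let $\rho\in\mathcal K$ and let $F$ be atomic. Using (2.7) for $F/2$, and then the definition of $\Lambda$ twice,

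$$
\tfrac12\langle F,\rho\rangle\le1+\tfrac12\langle F,\sigma_{F/2}\rangle\le1+\Lambda(F)-\Lambda(F/2)\le1+\Lambda(F)-\tfrac12\langle F,1\rangle.
$$

By Lemma 1, $I$ is convex and lower semicontinuous for pointwise convergence. The Fenchel–Moreau theorem therefore gives

$$
I\Big(\frac{1+\rho}2\Big)\le1. \tag{3.4}
$$

In particular $\rho\in H^1$. Both sides of (2.7) are then continuous in $F$, so it extends from atomic sources to all sources. Hence $\rho$ is allowed.

Formula (3.3) also extends to all sources, with $h(F)=\max_{\mathcal K}\langle F,\rho\rangle$. Its left side is continuous in $F$ because $\mathcal K$ is bounded in $H^1$. Its right side is continuous because $\ell'$ is nondecreasing, so restricting to $\theta\le\Theta$ changes the infimum by at most $1/\Theta$.

### 3.4 Finite $N$ and growing subsystems

To let $m$ grow, we need the following estimate, proved in appendix A.

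**Lemma 4.** *Fix times $t_1<\dots<t_p$ and $\varepsilon>0$. There are $c,C,n_1>0$, depending only on these data, with the following property. For all $m$, all $n\ge n_1$ and each atomic $F$ at these times with $\sum_j\|F_j\|\le1$, with probability at least $1-e^{-cN}$:*

*(a) $\lambda_{\max}(X_F)\le h(F)+\varepsilon$;*

*(b) some state $W$ has $\operatorname{tr}(WX_F)\ge h(F)-2\varepsilon$, and its bath marginals $\beta_j=\operatorname{tr}_{\rm sys}(U_{t_j}WU_{t_j}^\dagger)$ satisfy $\|\beta_j\|\le C/n$.*

*Proof of Theorem 1.* By (3.2) and its free counterpart, we can choose a grid, depending only on $T$ and $\varepsilon$, on whose intervals all histories vary by at most $\varepsilon$. It suffices to compare histories on this grid.

The norm $\sum_j\|F_j\|$ is dual to $\max_j\|\rho_{t_j}\|_1$. Its unit ball has an $\varepsilon$-net with at most $(3/\varepsilon)^{pm^2}$ points. Since $m^2=(m/n)N$, Lemma 4 holds on the whole net when $m/n$ is small enough.

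On this event, every history satisfies $\langle F,\rho\rangle\le h(F)+3\varepsilon$ throughout the unit ball. By duality it lies within $3\varepsilon$ of $\mathcal K$ on the grid. This proves (a), after rescaling $\varepsilon$.

For (b), the states with all $\|\beta_j\|\le C/n$ form a compact convex set. Their histories have support function at least $h(F)-4\varepsilon$. Thus each allowed path is within $4\varepsilon$, on the grid, of the history of one such state $W$.

Let $\psi=W^{1/2}\xi$, with $\xi$ a standard complex Gaussian vector. Wick's theorem gives

$$
\mathbb E_\xi\big\|\operatorname{tr}_{\rm bath}U_{t_j}(\psi\psi^\dagger-W)U_{t_j}^\dagger\big\|_{\rm HS}^2=\operatorname{tr}\beta_j^2\le C/n.
$$

The expected sum of the trace-norm errors is at most $p\sqrt{Cm/n}$, which is below $\varepsilon$ for small $m/n$. Choose a $\psi$ attaining this bound and normalize it. Rescaling $\varepsilon$ completes the proof. ∎

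We make three comments on this result.

1. *A dimension-free bound.* Cauchy–Schwarz gives $\tau(\sigma^{-1})-1\ge\|\sigma-1\|_1^2$. By (2.3) and (3.4), every allowed path has $\int_0^T\|\rho_t-1\|_1^2\,dt\le16$, for all $m$ and $T$.
2. *The size condition is needed.* If $m/n$ tends to a positive constant, a random pure state has a Marchenko–Pastur reduced spectrum at each time. Then $\|\rho_t-1\|_1$ tends to a positive constant. For large $T$, this history stays a positive distance from every allowed path.
3. *Late times.* The increments are stationary, and the set of all states is unitarily invariant. By a union bound, Theorem 1 holds with high probability on $e^{cN/2}$ consecutive windows at once.

## 4 Application to a single qubit

In this section, we prove Theorem 2. For $\sigma=1+x\cdot\Sigma$, equation (2.3) reads

$$
I=-\frac14\log\big[(1-|x_0|^2)(1-|x_T|^2)\big]+\frac14\int_0^T\Big[|\dot x|^2+\frac{(x\cdot\dot x)^2+|x|^2}{1-|x|^2}\Big]dt. \tag{4.1}
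$$

### 4.1 The sharp bound on polarization

Let $E(r)$ be the left side of (1.4), and take $x=r/2$. Then $DI(\sigma)[\rho-\sigma]$ is the derivative of $I(1+\kappa x\cdot\Sigma)$ at $\kappa=1$. By (4.1), this function is a power series in $\kappa^2$ with nonnegative coefficients, starting with $\kappa^2E(r)/16$. Therefore (2.7) gives $E(r)/8\le1$.

For sharpness, take $\langle F,\rho\rangle=\int_0^Tr^z\,dt$. Since $I\ge\frac14\int|x|^2$, we have $\Lambda(uF/\sqrt T)\le u^2$. The constant path $x^z=2u/\sqrt T$ attains this bound as $T\to\infty$. By convexity the derivatives in $u$ also converge, and (3.3) gives

$$
h(F)/\sqrt T\longrightarrow\inf_{u>0}(1/u+2u)=\sqrt8.
$$

Together with Cauchy–Schwarz, this proves Theorem 2(a).

### 4.2 Complete revivals

Now take $\langle F,\rho\rangle=a\cdot r_{t_1}+b\cdot r_{t_2}$. The desired history exists exactly when $h(F)=2$.

**The minimizing path.** Write $\sigma_{\theta F}=1+x\cdot\Sigma$. By (2.2) and the last form of (2.3), $\dot x=x$ before $t_1$ and $\dot x=-x$ after $t_2$. What remains is the same variational problem on $[t_1,t_2]$.

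That problem is invariant under time reversal combined with the reflection exchanging $a$ and $b$ (the identity if $a=b$). Its unique solution has the same symmetry. Hence $a\cdot x_{t_1}=b\cdot x_{t_2}$. At the midpoint, $\dot x$ is a multiple of $b-a$ and is orthogonal to $x$.

Write $P=p\cdot\Sigma-p\cdot x$. On $(t_1,t_2)$, equations (1.2) and (2.4) become

$$
\dot x=2p-(1+2p\cdot x)x,\qquad \dot p=(1+2p\cdot x)p,\qquad p(t_2^-)=\theta b.
$$

Thus $p=b/y$ for a positive function $y$ with $y(t_2)=1/\theta$, and

$$
\dot y=-y-2b\cdot x,\qquad y\dot x-\dot yx=2b. \tag{4.2}
$$

These equations give $y\ddot y=\dot y^2-4$, so $w=(\dot y^2-4)/y^2$ is constant in time. Substitution in (4.2) then yields

$$
\ddot x=wx,\qquad (w+|\dot x|^2)(1-|x|^2)=1-(x\cdot\dot x)^2. \tag{4.3}
$$

Also $K(\theta)=1/\theta+2b\cdot x_{t_2}=-\dot y(t_2)$. This is positive, because $\langle F,\sigma_{\theta F}\rangle$ is nondecreasing and vanishes at $\theta=0$. Therefore

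$$
K(\theta)=\sqrt{4+w/\theta^2}. \tag{4.4}
$$

By (3.3), the revival exists exactly when $w\ge0$ for every $\theta$.

**Necessity.** Suppose $w=\omega^2\ge0$ for every $\theta$. Since $K\ge2$, the endpoints of $x$ tend to $a$ and $b$ as $\theta\to\infty$. At the midpoint $|x|\le1/\cosh(\omega D/2)$, so (4.3) gives $\omega\tanh(\omega D/2)\le1$. Thus $\omega$ stays bounded.

Along any subsequence on which $\omega$ converges, $x$ converges in $C^1[t_1,t_2]$ to the interpolation in (1.5). At $t_2$, equation (4.3) forces $b\cdot\dot x=1$ in the limit. Writing $a\cdot b=\cos2\gamma$, this condition is

$$
\omega\big[\cos^2\gamma\,\tanh(\omega D/2)+\sin^2\gamma\,\coth(\omega D/2)\big]=1,
$$

which is equivalent to the equation in (1.5). The left side increases strictly from $2\sin^2\gamma/D$ to infinity. Hence $D\ge2\sin^2\gamma=1-a\cdot b$, the root is unique, and $x$ converges to the path $r^*$ stated in Theorem 2(b).

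**Sufficiency.** Suppose $w<0$ for some $\theta$. By (4.4), $w$ is continuous in $\theta$ and tends to $1$ as $\theta\to0$, so it vanishes somewhere. There $\dot y=-2$, the velocity $\dot x$ is constant, and (4.2) gives $b\cdot\dot x=1$. By symmetry $a\ne b$ and $|\dot x|^2=1/\sin^2\gamma$. Equation (4.3) gives $|x|^2=\cos^2\gamma$ at the midpoint. Therefore

$$
1>|x_{t_2}|^2=\cos^2\gamma+\frac{D^2}{4\sin^2\gamma},
$$

so $D<1-a\cdot b$. The revival thus exists whenever $D\ge1-a\cdot b$.

**Uniqueness.** Let $\rho$ be allowed, with $\langle F,\rho\rangle=2$. For a bounded vector function $f$, define $\langle F',\rho\rangle=\int f\cdot r\,dt$. Applying (2.7) to $\theta F+F'$ gives

$$
\langle F',\rho-\sigma_{\theta F+F'}\rangle\le e(\theta),\qquad e(\theta)=1-\theta\big(2-\langle F,\sigma_{\theta F+F'}\rangle\big). \tag{4.5}
$$

Since $w$ is bounded, (4.4) implies

$$
\frac d{d\theta}\big[\Lambda(\theta F+F')-\Lambda(\theta F)\big]=\frac{e(\theta)}\theta+O(\theta^{-2}).
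$$

The bracket is bounded by $\int|f|$, so $\liminf_{\theta\to\infty}e(\theta)\le0$.

By (2.3), $I-\frac14\int|x|^2$ is convex. This strong convexity gives

$$
\langle F',\sigma_{\theta F+F'}-\sigma_{\theta F}\rangle\le2\int|f|^2.
$$

Passing to the limit in (4.5), we obtain $\int f\cdot(r-r^*)\le2\int|f|^2$. The choice $f=(r-r^*)/4$ forces $r=r^*$. This proves Theorem 2(b). ∎

By compactness and Theorem 1, the conclusion is stable at large finite $N$: every initial state that nearly achieves the two polarizations nearly follows (1.5). As $D\to\infty$, we have $\omega\to1$, and the approach to the revival becomes time-reversed relaxation. Ermakov and Fine observed this behavior numerically in a spin chain [4].

## 5 Entanglement histories for large bipartitions

In this section, we prove Theorem 3. The argument is direct and does not need $m\ll n$.

**Entropies as norms.** Let $s_1\ge s_2\ge\cdots$ be the Schmidt coefficients of a vector $\phi$, and let $k=\lceil m/\log m\rceil$. For the two choices of $\alpha$, define respectively

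$$
\nu(\phi)=\Big(\sum_{i\le k}s_i^4\Big)^{1/4},\qquad \nu(\phi)=\Big(\sum_{i\le k}\Big(1-\frac{\log i}{\log m}\Big)s_i^2\Big)^{1/2}.
$$

Both are norms, monotone in the $s_i$, bounded by $\|\phi\|$, and equal to $1$ on unit product vectors.

Uniformly over unit vectors, $\alpha=\nu+o(1)$. For the purity, this follows from $s_i^2\le1/i$. For the entropy, that bound and Gibbs' inequality against weights proportional to $1/i$ give $S=\sum_is_i^2\log i+O(\log\log m)$.

**The discrete energy.** The set $\mathcal B$ is the nonnegative part of the unit ball of the Hilbert space with reproducing kernel $e^{-|t-s|/2}$. Its elements satisfy $|\alpha_t-\alpha_s|\le|t-s|^{1/2}$. By (3.2), it suffices to work on a fixed fine grid $t_j=j\delta$, $0\le j\le p$.

Put $\kappa=e^{-\delta/2}$ and $\Gamma_{jl}=\kappa^{|j-l|}$. For vectors or numbers $\phi_j$, define

$$
\begin{aligned}
Q(\phi)&=\sum_{j,l}(\Gamma^{-1})_{jl}\langle\phi_j|\phi_l\rangle\\
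&=\frac{\|\phi_0\|^2+\|\phi_p\|^2}{1+\kappa}+\frac{1-\kappa}{1+\kappa}\sum_{0<j<p}\|\phi_j\|^2+\frac{\kappa}{1-\kappa^2}\sum_{j=1}^p\|\phi_j-\phi_{j-1}\|^2.
\end{aligned} \tag{5.1}
$$

Nonnegative grid values extend to an element of $\mathcal B$ exactly when $Q\le1$, because their interpolant of least norm is nonnegative. By (5.1), replacing each $\phi_j$ with $\nu(\phi_j)$ does not increase $Q$.

**Every curve is near $\mathcal B$.** Unit vectors of Schmidt rank at most $(p+1)k$ have nets of any fixed precision with $e^{O(kn)}=e^{o(N)}$ points. Since $\mathbb E\,U_{t_j}U_{t_l}^\dagger=\Gamma_{jl}$, equation (3.1) gives

$$
\sup_\Pi\big\|\Pi U_{t_j}U_{t_l}^\dagger\Pi-\Gamma_{jl}\Pi\big\|\to0
$$

in probability. Here $\Pi$ ranges over subsystem projections of rank at most $(p+1)k$.

The map $B\psi=(\Pi U_{t_j}\psi)_j$ therefore satisfies $BB^\dagger=\Gamma\otimes\Pi+o(1)$. It follows that $Q(B\psi)\le1+o(1)$ for all $\Pi$ and all unit $\psi$. Given $\psi$, choose $\Pi$ to contain the top $k$ Schmidt vectors of each $U_{t_j}\psi$. Then $\nu(\Pi U_{t_j}\psi)=\nu(U_{t_j}\psi)$, and these numbers have $Q\le1+o(1)$.

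**Every element of $\mathcal B$ is approached.** Given $\alpha\in\mathcal B$, put $c=\Gamma^{-1}(\alpha_{t_j})_j$. Fix a unit product vector $e$, let $\chi$ be an independent uniform unit vector, and set

$$
\psi=\sum_lc_l\,U_{t_l}^\dagger e+\sqrt{1-Q(\alpha)}\;\chi.
$$

Concentration gives $\|\psi\|\to1$ and $\langle e|U_{t_j}\psi\rangle\to\alpha_{t_j}$. The part of $U_{t_j}\psi$ orthogonal to $e$ has a law invariant under unitaries fixing $e$. Its direction is thus uniform in $e^\perp$, so it has $s_1^2=O(1/m)$ and $\nu^2=O(k/m)\to0$. Hence $\nu(U_{t_j}\psi)\to\alpha_{t_j}$. Since $\mathcal B$ is compact, finitely many $\alpha$ suffice. ∎

Two consequences hold in this limit.

1. *Product states have no freedom.* If $\alpha_{t_0}=1$, equality in Cauchy–Schwarz forces $\alpha_t=e^{-|t-t_0|/2}$. The law $S^{(2)}_t=2t$ of [1] therefore holds for all product initial states at once.
2. *Maximal delay of entanglement.* The constraint in (1.6) equals $\frac12(\alpha_0^2+\alpha_T^2)+\int(\dot\alpha^2+\alpha^2/4)\le1$. So for $0<f<1$, the ratio $S_t/\log m$ can be held at or below $1-f$ for a time $4(1-f)/f$, and no longer.

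## 6 Conclusion

We have determined the possible histories of a subsystem under one realization of BGUE, on a fixed window and with a much larger bath. The averaged dynamics assigns a finite action to every smooth path of invertible densities. A typical realization permits only the paths satisfying (1.3), a condition built from the derivative of that same action. For a qubit, this condition gives a sharp bound on polarization and fixes the shape of a complete revival.

Several questions remain open.

1. *Comparable subsystem and bath.* For $m\asymp n$ we have described only the entropies. What replaces (1.3)?
2. *Growing windows.* How fast can $T$ grow with $N$ before (1.4) ceases to describe the qubit?
3. *Local Brownian models.* Are complete revivals also rigid in the Brownian SYK model?

## A Edge estimates uniform in the subsystem

In this appendix, we prove Lemma 4. All constants depend only on the times and $\varepsilon$. Put $\delta=\varepsilon/5$ and $h=h(F)$.

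**Reduction to GUE matrices.** We use the coupling idea of [18, 7]. By section 3.1, the ordered eigenphases of each increment $V_j$ converge uniformly to the quantiles of its limiting law. That law is the image of the semicircle law under a continuous function $f_j$. Give $V_j$ and a GUE matrix $G_j$ the same Haar eigenvectors, independently for each $j$, and approximate $f_j$ by a polynomial.

We obtain one self-adjoint polynomial $\mathcal Q$, independent of $m$ and $F$, such that

$$
\|X_F-\mathcal Q(F,G)\|\le\delta,\qquad \|X_F^{\rm free}-\mathcal Q(F,\mathsf s)\|\le\delta. \tag{A.1}
$$

Here $\mathsf s$ is a free semicircular family, free from the $F_j$. The first bound fails with probability at most $e^{-cN}$, because the distance of $V_j$ or $G_j$ from the unitary orbit of its quantile matrix is Lipschitz and concentrates.

**Two comparison theorems.** Let $L=A_0+\sum_iA_ig_i$ be a self-adjoint Gaussian matrix of size $d$. Let $L^{\rm free}$ be obtained by replacing the $g_i$ with free semicircular variables. Put $\varsigma^2=\|\sum_iA_i^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries. By [14, Theorem 2.2], with probability at least $1-e^{-y^2}$, the Hausdorff distance between the spectra of $L$ and $L^{\rm free}$ is at most

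$$
C\sqrt{v\varsigma}\,(\log d)^{3/4}+Cvy. \tag{A.2}
$$

By [15, Theorem 1.1], for a fixed self-adjoint polynomial $\mathcal Q$, deterministic contractions $F_j$ and $\varphi\in C^6$,

$$
\big|\mathbb E\operatorname{tr}\varphi(\mathcal Q(F,G))-N\,\tau\varphi(\mathcal Q(F,\mathsf s))\big|\le C_{\mathcal Q}\|\varphi\|_{C^6}/N. \tag{A.3}
$$

Here $\tau$ also denotes the trace of the free algebra.

**The top eigenvalue.** By linearization [19], $\mathcal Q-z$ is the Schur complement in a self-adjoint affine pencil $L_z$ whose lower block has a polynomial inverse. For bounded arguments, the Schur formula gives

$$
\|(\mathcal Q-z)^{-1}\|\le\|L_z^{-1}\|\le C\big(1+\|(\mathcal Q-z)^{-1}\|\big).
$$

The matrix $L_z(F,G)$ has $\varsigma=O(1)$ and $v=O(N^{-1/2})$, and its free model is $L_z(F,\mathsf s)$. Apply (A.2) on a fine finite grid of $z$. For large $N$, uniformly in $m$ and $F$, we find

$$
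\mathbb P\big(|\lambda_{\max}\mathcal Q(F,G)-h|\le2\delta\big)\ge3/4. \tag{A.4}
$$

Together with (A.1) and concentration of $\lambda_{\max}(X_F)$, this proves Lemma 4(a).

**Many eigenvalues near the top.** Choose a smooth $0\le\varphi\le1$ that vanishes below $h-3\delta$ and equals $1$ above $h-2\delta$. The number $\tau\varphi(\mathcal Q(F,\mathsf s))$ does not depend on the bath dimension. Using (A.3) and (A.4) with one large constant bath dimension $n_0$, we get

$$
mn_0\,\tau\varphi(\mathcal Q(F,\mathsf s))\ge1/2.
$$

Now use (A.3) and (A.1) with bath dimension $n$. For large $n$, the expected number of eigenvalues of $X_F$ above $h-\varepsilon$ is at least $cn$.

**Flat bath marginals.** Let $f$ rise linearly from $0$ at $h-2\varepsilon$ to $1$ at $h-\varepsilon$, and be constant outside this interval. Put $Y=f(X_F)$ and $R=\mathbb E\operatorname{tr}Y^2\ge cn$. For a unit bath vector $\zeta$, invariance under bath rotations gives

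$$
\mathbb E\|YU_{t_j}^\dagger(1\otimes\zeta)\|_{\rm HS}^2=R/n.
$$

This Hilbert–Schmidt norm and $\|Y\|_{\rm HS}$ are both $O(1)$-Lipschitz in the increments. Apply (3.1) and a $1/2$-net of at most $5^{2n}$ bath vectors. With probability at least $1-e^{-N}$,

$$
\|Y\|_{\rm HS}\ge\sqrt R/2,\qquad \sup_{j,\zeta}\|YU_{t_j}^\dagger(1\otimes\zeta)\|_{\rm HS}\le2\sqrt{R/n}+C\le C'\sqrt{R/n}.
$$

The state $W=Y^2/\operatorname{tr}Y^2$ then has $\|\beta_j\|\le4C'^2/n$. It is supported on eigenvalues of $X_F$ above $h-2\varepsilon$. This proves Lemma 4(b). ∎
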